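\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\Lc}{\operatorname{left}}
\newcommand{\Rc}{\operatorname{right}}
\newcommand{\bD}{\bar{\Delta}}

\title{Online EFX Allocations without Predicting the Arrival Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods arrive one by one and must be assigned irrevocably to $n$ agents with additive, normalized valuations. Approximate envy-freeness up to any good (EFX) is impossible in general without predictions. We study predictions that are noisy and also \emph{unordered}. The algorithm is given a list of predicted value vectors, but is never told which entry corresponds to an arriving good. The error $\Delta$ is the cost, in the maximum norm, of the best matching in hindsight between true and predicted goods.

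We show that a deterministic online algorithm can approximately reproduce any allocation of the predicted goods, against an adaptive adversary. For any chosen tolerance $\gamma\in(0,1]$, every agent's value for every bundle ends within $\bD\cdot 2^{O(\sqrt{\log(2n/\bD)})}$ of its planned value, up to a constant factor, where $\bD=\max\{\Delta,\gamma\}$. The bound does not depend on the number of goods, and the algorithm does not know $\Delta$. Thus, for fixed $n$, offline EFX and maximin share guarantees hold online with additive loss $\bD^{1-o(1)}$. For identical valuations and a known bound $W\ge\Delta$, a second algorithm has EFX-envy $O(W)$ for any number of agents. For $W\le 1/n$ this is optimal up to a constant, even among algorithms that are given the order.
\end{abstract}

\section{Introduction}

An allocation of indivisible goods is \emph{envy-free up to any good (EFX)} if no agent prefers another agent's bundle once any single good has been taken out of it~\cite{CKM19}. For additive valuations, such allocations exist when the valuations are identical~\cite{PR20} or there are at most three agents~\cite{PR20,CGM24}. A $(\varphi-1)$-approximation, where $\varphi$ is the golden ratio, can always be found in polynomial time~\cite{AMN20}.

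These guarantees disappear when goods must be handed out on arrival, as at a food bank~\cite{AAGW15}. Even if each agent's total value is known, no positive approximation of EFX is possible for two agents, or for three agents with identical valuations~\cite{MP25,NPT26}. Melissourgos and Protopapas~\cite{MP25} therefore give the algorithm a predicted value for each agent and each time-step. They study how the approximation depends on the total variation distance between the predicted and the true sequence.

Among the mistakes that their model covers, they list knowing the goods but getting their order wrong~\cite[Section 4]{MP25}. Their measure charges heavily for this mistake. Exchanging the arrival times of two goods can raise the error from $0$ to its maximum. Yet a food bank may have a good idea of what it will receive during a month, and no idea of what will come on a given day. This raises the question: \emph{does the order have to be predicted at all?}

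If the predicted values are exact, it does not, since each good can be recognized from its values. If the values are noisy but the order is right, each good can be recognized from its position. With noisy values and no order, the algorithm has to guess which predicted good it is looking at. A wrong guess uses up the entry of a later good, which forces another wrong guess, and so on. A single small error can in this way be paid for again and again. We show how to keep this effect from accumulating in any bundle.

\subsection{Our results}

A prediction is now a multiset $P$ of value vectors. Its error $\Delta$ is the least total distance, in the maximum norm, of a matching between $P$ and the true goods. If some ordering of $P$ has error $D$ in the sense of~\cite{MP25}, then $\Delta\le 2nD$, and $\Delta\le 2D$ for identical valuations. All valuations are additive and normalized. Our algorithms are deterministic, work against an adaptive adversary, and do not know the number $T$ of goods.

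Our main result, Theorem~\ref{thm:general}, is a reduction from online to offline allocation. Fix a tolerance $\gamma\in(0,1]$, and let $\bD=\max\{\Delta,\gamma\}$. Given any allocation of $P$, and without knowing $\Delta$, Algorithm~\ref{alg:general} produces bundles that are each within matching distance
\[
O\Big(\bD\cdot 2^{6\sqrt{\log_2(2n/\bD)}}\Big)
\]
of the planned ones. Approximate EFX and maximin share guarantees of the plan carry over with an additive loss of this order (Corollary~\ref{cor:efx}). For fixed $n$ the loss is $\bD^{1-o(1)}$, however many goods arrive.

For identical valuations, the main setting of~\cite{MP25}, we remove the subpolynomial factor. As in that paper, the algorithm is told a bound $W$ on the error. Theorem~\ref{thm:identical} then gives EFX-envy $O(W)$ for every $n$ and $T$. Proposition~\ref{prop:linear} shows that, for $W\le 1/n$, EFX-envy $W/4$ is unavoidable even when the order is given. So for identical valuations, predicting the order is worth at most a constant factor. For two or three agents with arbitrary additive valuations, it is worth at most a factor $W^{-o(1)}$. We have not optimized the constants.

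Both results rest on the fact that fairness depends on each bundle as a whole. The first algorithm keeps revising its guesses about past goods, and orders these revisions so that each bundle is seldom disturbed. The second never revises a guess. It chooses a plan in which the errors cancel inside each bundle.

\subsection{Further related work}

Neoh, Peters and Teh~\cite{NPT26} introduced \emph{frequency predictions}, which give a separate multiset of values for each agent. Exact predictions of this kind yield all offline share guarantees and EFX for two agents, but no positive approximation of EFX for three agents. This is why we predict whole vectors. For identical valuations the two kinds of prediction coincide. The bounds of~\cite{NPT26} for noisy predictions are stated in terms of a matching between values and predictions that is made online. Its cost can be much larger than $\Delta$.

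Huang and Teh~\cite{HT26} obtain a maximin share guarantee whose loss is the distance between each agent's sorted true and predicted values. This is the closest earlier bound to ours, but their algorithm reassigns past goods. Neoh and Teh~\cite{NT26} treat epistemic EFX under one-sided multiplicative errors in the sorted values. Chen~\cite{Che26} determines the optimal dependence of EFX on multiplicative error when each good arrives labelled with its prediction. Cohen et al.~\cite{CTGW26} use predicted counts of types of goods under budget constraints. Matching-based error measures have also been used for online graph problems~\cite{APT22}.

Committing each good to one predicted good is \emph{online metric matching}. Known algorithms for that problem give loss $O(T\Delta)$ deterministically~\cite{KP93,KMV94}, $O(\Delta\log T)$ for identical valuations~\cite{Rag18}, and expected loss $O(\Delta\log^2T)$ against an oblivious adversary~\cite{BBGN14}. Its competitive ratio must grow with $T$, even on the line and with randomization~\cite{PS21}. In \emph{online transportation} the ratio depends only on the number of distinct server locations~\cite{HI24,AMPU25}. A planned bundle, however, may contain arbitrarily many distinct vectors.

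Our first algorithm builds on the auction method of Bertsekas~\cite{Ber88}. Processing a matching in a few widely spaced scales is an idea from offline approximation; see Agarwal and Sharathkumar~\cite{AS14}. Our second algorithm uses Raghvendra's robust matching rule~\cite{Rag16,Rag18}, written in terms of flows. What we add to these tools are bounds for a single bundle (Lemmas~\ref{lem:chain} and~\ref{lem:account}) and for a single point of the line (Lemma~\ref{lem:cross}).

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the maximum norm. Logarithms are to base $2$, and all constants in $O(\cdot)$ are absolute. Running times count arithmetic operations.

\paragraph{The model}
There are $n\ge2$ agents. A good is a vector $g\in\mathbb{R}^n_{\ge0}$, whose $i$-th coordinate is its value to agent $i$. For a multiset $X$ of goods, $v_i(X)$ is the sum of the $i$-th coordinates, and $\mass(X)=\sum_{g\in X}\|g\|$.

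The algorithm first receives a multiset $P$ of predicted goods, which we call \emph{slots}. Then the $T$ true goods, forming a multiset $M$, arrive in any order. Each is seen in full and must be given to an agent at once. We allow $T\ne|P|$. Valuations are \emph{normalized}: $v_i(M)=v_i(P)=1$ for all $i$. Hence $M$ and $P$ have mass at most $n$. Valuations are \emph{identical} if every good and every slot has all its coordinates equal. In that case we treat goods and slots as numbers.

The \emph{matching distance} $\dist(X,Y)$ is the minimum of $\sum_g\|g-\pi(g)\|$ over bijections $\pi:X\to Y$, after the smaller multiset has been padded with zero vectors. Write $f(X)=\sum_{g\in X}f(g)$. By Kantorovich--Rubinstein duality~\cite{Vil09},
\begin{equation}\label{eq:dual}
\dist(X,Y)=\max\{f(X)-f(Y) : f \text{ is $1$-Lipschitz},\ f(0)=0\}.
\end{equation}
In particular, $\dist$ satisfies the triangle inequality, and it bounds both $|v_i(X)-v_i(Y)|$ and $|\mass(X)-\mass(Y)|$. The \emph{error} is $\Delta=\dist(M,P)\le 2n$.

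\paragraph{Fairness notions}
An allocation $B=(B_1,\dots,B_n)$ is a partition of the goods. For $a\in[0,1]$ and $E\ge0$, it is \emph{$(a,E)$-EFX} if
\[
v_i(B_i)\ge a\cdot v_i(B_j\setminus\{g\})-E\qquad\text{for all } i\ne j \text{ and } g\in B_j .
\]
Goods of value zero are included in this condition. The case $E=0$ is called $a$-EFX. The least $E$ that works for $a=1$ is the \emph{EFX-envy} of $B$.

The \emph{maximin share} $\MMS_i(X)$ is the largest value of $\min_jv_i(X_j)$ over partitions of $X$ into $n$ parts~\cite{Bud11}. Let $\mu=\min_i\MMS_i(M)$. If no good is worth more than $1/(2n)$ to anyone, then filling the parts greedily shows that $\mu\ge 1/(2n)$. A standard argument turns additive guarantees into multiplicative ones.

\begin{lemma}\label{lem:mult}
If $\mu>0$ and $2E\le a\mu$, then every $(a,E)$-EFX allocation is $(a-2E/\mu)$-EFX.
\end{lemma}

\begin{proof}
Fix $i$, and let $x$ be the largest value of $v_i(B_j\setminus\{g\})$ over $j\ne i$ and $g\in B_j$. We may assume that $x>v_i(B_i)$. Suppose that $q$ of the other agents hold exactly one good. Each of the remaining $n-q$ bundles is worth at most $2x$ to $i$. In any partition into $n$ parts, at least $n-q$ parts avoid those $q$ goods. So $\mu\le 2x$, and $E\le(2E/\mu)x$.
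\end{proof}

\section{Algorithms with a Predicted Order}

We begin with two limits that hold even when the prediction is a sequence and the error is summed position by position. Both adapt adversaries from~\cite{MP25}.

\begin{proposition}\label{prop:linear}
Let $n\ge2$ and $0<W\le1/n$. Every deterministic algorithm has EFX-envy at least $W/4$ on some input with identical, normalized valuations and error at most $W$, even if the order is given.
\end{proposition}

\begin{proof}
Put $\xi=W/4$ and $b=(1-2\xi)/n\ge3\xi$. The prediction is two small goods of value $\xi$, followed by $n$ large goods of value $b$. The small goods arrive as predicted. If one agent gets both, the large goods also arrive as predicted. Otherwise two of them are changed to $b-2\xi$ and $b+2\xi$.

If some agent gets no large good, another gets two, and the EFX-envy is at least $b-2\xi\ge\xi$. So assume that everyone gets one. In the first case, an agent with value $b$ faces a bundle worth $b+\xi$ after a small good is removed. In the second case, the holder of $b-2\xi$ has value at most $b-\xi$. Some other agent has a small good and a good worth at least $b$.
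\end{proof}

The next proposition explains why $\mu$ appears in our multiplicative guarantees.

\begin{proposition}\label{prop:mu}
For three agents with identical, normalized valuations, and any $W\in(0,1]$ and $a>0$, no deterministic algorithm is $a$-EFX on all inputs of error at most $W$, even if the order is given.\footnote{Corollary 6 of~\cite{MP25} therefore needs an extra hypothesis when $n=3$, such as a lower bound on each agent's planned value. Its proof uses that a bundle keeps half of its value when its least good is removed, which fails for bundles with one good.}
\end{proposition}

\begin{proof}
The prediction is $(0,0,1,0)$, and the first two goods have a small value $\xi>0$. If one agent gets both, continue with $1-2\xi$ and $0$. Some agent then has value $0$, and the allocation is only $0$-EFX. Otherwise continue with $1-2\xi-W/4$ and $W/4$. One of these two goods shares a bundle with another good, and some agent gets neither. The factor is then at most $4\xi/W$, which can be made less than $a$.
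\end{proof}

\section{Algorithms without a Predicted Order}

\subsection{General additive valuations}

For $0<x\le2n$, let $\Phi(x)=x\cdot2^{6\sqrt{\log(2n/x)}}$.

\begin{theorem}\label{thm:general}
Consider $n\ge2$ agents with additive, normalized valuations. Let $A$ be any allocation of $P$, and let $k^*\in[n]$ and $\gamma\in(0,1]$. Put $\bD=\max\{\Delta,\gamma\}$. Algorithm~\ref{alg:general} returns an allocation $B$ such that, for some $E=O(\Phi(\bD))$:
\begin{enumerate}
\item[(a)] $\dist(B_k,A_k)\le E$ for every agent $k$;
\item[(b)] for every $k\ne k^*$, each good of $B_k$ is within distance $E$ of some slot of $A_k$.
\end{enumerate}
The algorithm uses neither $\Delta$ nor $T$. Its running time is polynomial in $n$, $T$, $|P|$ and $2^{\sqrt{\log(n/\gamma)}}$.
\end{theorem}

The algorithm runs an internal auction in which the goods that have arrived bid for slots. A good may later lose its slot and look for another. This affects only the bookkeeping, and the good stays with the agent who received it. The \emph{owner} of a slot in $A_k$ is $k$.

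The auction has levels $L,L-1,\dots,0$, from fine to coarse. Set
\[
\alpha_\ell=2^\ell,\qquad \varepsilon_\ell=2^{-6-\ell(\ell+1)/2},\qquad\text{so that }\ \alpha_\ell\varepsilon_\ell=\varepsilon_{\ell-1}\ \text{ for }\ell\ge1 .
\]
Let $L$ be the least positive integer with $n\varepsilon_L\le\gamma$. Each nonzero good $g$ has a \emph{level} $\ell$ and a \emph{bid} $y\in[\alpha_\ell]$. At level $\ell$ it measures distances in units of $\varepsilon_\ell\|g\|$, and we write
\[
c_\ell(g,s)=\left\lceil\frac{\|g-s\|}{\varepsilon_\ell\|g\|}\right\rceil .
\]
Each slot is held by at most one good. Its \emph{price} at level $\ell$ is
\[
z_\ell(s)=\begin{cases}
\infty&\text{if $s$ is held by a good of level greater than $\ell$,}\\
(y'-c_\ell(g',s))\,\varepsilon_\ell\|g'\|&\text{if $s$ is held by a good $g'$ of level $\ell$ with bid $y'$,}\\
0&\text{otherwise.}
\end{cases}
\]
A good $g$ of level $\ell$ with bid $y$ can \emph{afford} $s$ if
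\[
z_\ell(s)\le(y-c_\ell(g,s)-1)\,\varepsilon_\ell\|g\| .
\]
Goods equal to the zero vector go to $k^*$, and we ignore them from now on.

\begin{algorithm}[ht]
\caption{Allocating a new good $g_0$, given a plan $A$, an agent $k^*$ and a tolerance $\gamma$}\label{alg:general}
\begin{algorithmic}[1]
\STATE Give $g_0$ level $L$ and bid $1$, and set $g\gets g_0$. Below, $\ell$ and $y$ are the level and bid of $g$.
\LOOP
\WHILE{$\ell\ge1$ and $g$ can afford no slot}
\STATE If $y<\alpha_\ell$, increase $y$ by $1$. Otherwise decrease $\ell$ by $1$ and set $y\gets1$.
\ENDWHILE
\IF{$\ell=0$}
\STATE The good $g$ \emph{retires} from the auction. Allocate $g_0$ to $k^*$ and stop.
\ENDIF
\STATE Let $g$ take an affordable slot $s$ with lexicographically least $(c_\ell(g,s),\text{owner of }s)$.
\IF{$s$ had no holder}
\STATE Allocate $g_0$ to the owner of $s$ and stop.
\ENDIF
\STATE $g\gets$ the good displaced from $s$.
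\ENDLOOP
\end{algorithmic}
\end{algorithm}

We call one execution of the algorithm a \emph{round}, and one iteration of its outer loop a \emph{move}. When a slot changes hands, either the level of its holder rises, or the level stays the same and the price at that level rises. Hence \emph{no price $z_\ell(s)$ ever decreases}. A good cannot afford the same slot twice with the same level and bid, so it makes $O(2^L|P|)$ moves. Since $L\le1+\sqrt{2\log(n/\gamma)}$, this proves termination and the running time.

The proof of Theorem~\ref{thm:general} has three steps. The first shows that little mass reaches the coarse levels. At the end of the input, let $M_\ell$ consist of the goods of level at most $\ell$. Let $P_\ell$ consist of the slots not held by goods of level greater than $\ell$. Let $C_\ell$ be the total distance from the goods of level exactly $\ell\ge1$ to their slots. Put
\[
\Delta_\ell=\dist(M_\ell,P_\ell),\qquad u_\ell=\varepsilon_\ell\mass(M_\ell),\qquad S=\sum_{\ell=0}^L\alpha_\ell^4u_\ell .
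\]

\begin{lemma}\label{lem:levels}
Each of $S$, $\Delta_0$ and $\sum_{\ell\ge1}C_\ell$ is $O(\Phi(\bD))$.
\end{lemma}

\begin{proof}
We first show that, for $1\le\ell\le L$,
\begin{equation}\label{eq:rec}
\Delta_{\ell-1}\le\Delta_\ell+C_\ell,\qquad C_\ell\le n\varepsilon_{\ell-1},\qquad C_\ell+u_{\ell-1}\le\Delta_\ell+3u_\ell .
\end{equation}
The first inequality follows from~\eqref{eq:dual}. The second holds because a good $g$ of level $\ell$ is within $\alpha_\ell\varepsilon_\ell\|g\|$ of its slot.

For the third, let $z$ be the final level-$\ell$ prices. For $g\in M_\ell$, let $y_g$ be its last bid at level $\ell$, and let $\delta_g=\varepsilon_\ell\|g\|$. Then $y_g\delta_g\le\|g\|$. Moreover, for every $s\in P_\ell$,
\[
y_g\delta_g-z(s)\le\|g-s\|+3\delta_g .
\]
This is trivial if $y_g=1$. Otherwise it holds because $g$ could not afford $s$ with bid $y_g-1$, and prices do not decrease. Summing along an optimal padded matching between $M_\ell$ and $P_\ell$ gives
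\[
\sum_{g\in M_\ell}y_g\delta_g-\sum_{s\in P_\ell}z(s)\le\Delta_\ell+3u_\ell .
\]
A slot $s\in P_\ell$ has positive price only if it is held by a good $g$ of level $\ell$. Each such pair contributes $c_\ell(g,s)\delta_g\ge\|g-s\|$ to the left side. Each $g\in M_{\ell-1}$ has $y_g=\alpha_\ell$ and contributes $\varepsilon_{\ell-1}\|g\|$. This proves~\eqref{eq:rec}.

Let $K\le L$ be the least positive integer with $n\varepsilon_K\le\bD$. Then $\sum_{\ell>K}C_\ell\le2\bD$. Since $\Delta_L=\Delta$, we get $\Delta_K\le3\bD$, and also $u_K\le\bD$. By~\eqref{eq:rec} and downward induction,
\[
\max\{\Delta_\ell,u_\ell\}\le3\cdot5^{K-\ell}\bD\qquad\text{for }0\le\ell\le K .
\]
Thus $\Delta_0$ and $\sum_\ell C_\ell$ are $O(5^K\bD)$, and the levels $\ell\le K$ contribute $O(16^K\bD)$ to $S$. For $\ell>K$,
\[
\alpha_\ell^4u_\ell\le16^\ell n\varepsilon_\ell\le16^K\bD\prod_{j=K+1}^{\ell}2^{4-j},
\]
so these levels also contribute $O(16^K\bD)$. Finally, $K\le1+\sqrt{2\log(2n/\bD)}$, and hence $16^K\bD\le16\,\Phi(\bD)$.
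\end{proof}

A good may move a very large number of times. The second step charges the distance travelled to a few of its moves. The \emph{type} of a move is the triple $(\ell,y,c_\ell(g,s))$ with which $g$ takes its slot $s$, and its \emph{level} is $\ell$. Retirement is a type of its own, of level $0$. A move is \emph{steady} if the previous move of the same good had the same type. Otherwise it is \emph{fresh}. A move is \emph{$k$-critical} if it is fresh, or if exactly one of the slot just lost and the slot taken is in $A_k$. We allow $k=0$, with $A_0=\emptyset$.

While the level and bid of a good stay fixed, its set of affordable slots only shrinks. So the pair $(c_\ell(g,s),\text{owner of }s)$ never decreases lexicographically. It follows that a good never returns to an earlier type. Among its steady moves of one type, at most one enters $A_k$ and at most one leaves it. There are at most $\alpha_\ell^2$ types of level $\ell$.

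Give a level-$\ell$ move of $g$ the \emph{weight} $\beta_\ell\|g\|$, where $\beta_\ell=\alpha_\ell^2\varepsilon_\ell$. Only goods in $M_\ell$ make such moves. Therefore
\begin{equation}\label{eq:critical}
\text{for each $k$, the $k$-critical moves of all rounds have total weight at most } 3S .
\end{equation}
Since $\beta_0=1/64$ and $\beta_{\ell+1}=2^{1-\ell}\beta_\ell$, we have $\beta_\ell\le1/32$ and $\sum_{j\ge\ell}\beta_j\le7\beta_\ell$ for all $\ell$.

Now fix a round with moves $0,\dots,q$. Move $j$ is made by a good $g_j$, has level $\ell_j$ and weight $w_j$, and takes slot $s_j$ unless it is a retirement. The goods $g_j$ need not be distinct. Move $0$ is fresh, and $\ell_0\ge\dots\ge\ell_q$. Put
\[
\delta_j=\varepsilon_{\ell_j}\|g_j\|,\qquad \Lambda_r=2\sum_{j\le r}\alpha_{\ell_j}\delta_j .
\]
The product $\alpha_\ell\varepsilon_\ell$ is nonincreasing in $\ell$. So $g_j$ is within $\alpha_{\ell_j}\delta_j$ of both the slot it lost and the slot it takes. Hence $\Lambda_r$ bounds the length of the path $g_0,s_0,g_1,\dots,g_r$, extended to $s_r$ if that slot exists.

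\begin{lemma}\label{lem:chain}
For every $r\le q$, we have $\Lambda_r\le28w_r+8\sum_{j\le r,\ j\text{ fresh}}w_j$.
\end{lemma}

\begin{proof}
A fresh move $j$ contributes at most $2w_j$ to $\Lambda_r$. Split the steady moves among $0,\dots,r$ into maximal runs of consecutive moves of equal level. Consider a run $j,\dots,j'$ of level $\ell$, and note that $j\ge1$.

For a move $i$ of this run with type $(\ell,y,c)$, put $\pi_i=(y-c)\delta_i$. As the move is steady, $\pi_i$ was the level-$\ell$ price of $s_{i-1}$ while $g_i$ held it. As $g_i$ can afford $s_i$, the price of $s_i$ just before move $i$ lies between $0$ and $\pi_i-\delta_i$. For $i<j'$, that price is $\pi_{i+1}$. Consequently $\delta_j+\dots+\delta_{j'}\le\pi_j$, and the run contributes at most $2\alpha_\ell\pi_j$. There are two cases.

(i) Move $j-1$ has level $\ell$. Then it is fresh, by maximality of the run. Since $g_{j-1}$ could afford $s_{j-1}$, we have $\pi_j\le\alpha_\ell\delta_{j-1}$. So the run contributes at most $2w_{j-1}$.

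(ii) Move $j-1$ has a greater level. This happens for at most one run of each level $\ell\ge\ell_r$. Since $\pi_j\le\alpha_\ell\delta_j$, the run contributes at most $2\beta_\ell\|g_j\|\le2\beta_\ell(\|g_r\|+\Lambda_r)$.

Adding up, and using $14\beta_{\ell_r}\le1/2$,
\[
\Lambda_r\le4\sum_{j\le r,\ j\text{ fresh}}w_j+14\beta_{\ell_r}(\|g_r\|+\Lambda_r)
\le4\sum_{j\le r,\ j\text{ fresh}}w_j+14w_r+\frac{\Lambda_r}{2}.\qedhere
\]
\end{proof}

The third step compares the real allocation with the state of the auction. For $k\in[n]$, let $H_k$ consist of the goods holding slots of $A_k$. Let $B'_k$ consist of the goods whose own round ended at a slot of $A_k$. Let $H_0$ consist of the retired goods, and $B'_0$ of the goods whose own round ended with a retirement.

\begin{lemma}\label{lem:account}
At the end of the input, $\dist(B'_k,H_k)\le108S$ for every $k\in\{0,\dots,n\}$.
\end{lemma}

\begin{proof}
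Fix $f$ as in~\eqref{eq:dual}, and consider one round. Let $I_j=1$ if move $j$ puts $g_j$ in $H_k$, and let $I_j=0$ otherwise. The round changes $f(B'_k)-f(H_k)$ by
\[
I_qf(g_0)-I_0f(g_0)-\sum_{j=1}^q(I_j-I_{j-1})f(g_j)=\sum_{j=0}^{q-1}(I_q-I_j)\big(f(g_j)-f(g_{j+1})\big).
\]
Let $r$ be the last $k$-critical move of the round. Then $I_j=I_q$ for all $j\ge r$, so the change is at most $\Lambda_r$. By Lemma~\ref{lem:chain}, this is at most $36$ times the weight of the round's $k$-critical moves. Now sum over the rounds and apply~\eqref{eq:critical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
At the end, $H_0=M_0$ has mass $64u_0\le64S$. By Lemma~\ref{lem:account}, $\mass(B'_0)\le172S$. The slots without a holder form $P_0$, and $\mass(P_0)\le64S+\Delta_0$. We have $B_k=B'_k$ for $k\ne k^*$, and $B_{k^*}=B'_{k^*}\cup B'_0$. Matching each good of $H_k$ to its slot, we obtain
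\[
\dist(B_k,A_k)\le\mass(B'_0)+\dist(B'_k,H_k)+\sum_{\ell\ge1}C_\ell+\mass(P_0).
\]
This is $O(\Phi(\bD))$ by Lemmas~\ref{lem:levels} and~\ref{lem:account}, which proves (a).

For (b), let $g_0\in B_k$ with $k\ne k^*$. Its round ended at a slot $s_q\in A_k$, and $\|g_0-s_q\|\le\Lambda_q$. The weight $w_q$ is also the weight of a fresh move, namely the first move of $g_q$ of that type. So Lemma~\ref{lem:chain} and~\eqref{eq:critical} give $\Lambda_q\le108S$.
\end{proof}

\begin{corollary}\label{cor:efx}
In the setting of Theorem~\ref{thm:general}, the following hold.
\begin{enumerate}
\item[(i)] From an $a$-EFX allocation of $P$, one obtains online an $(a,3E)$-EFX allocation of $M$.
\item[(ii)] If $a\le1$ and $v_i(A_i)\ge a\cdot\MMS_i(P)$, then $v_i(B_i)\ge a\cdot\MMS_i(M)-E-\Delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) As in~\cite{MP25}, first rotate the planned bundles along envy cycles~\cite{LMMS04} until some agent $k^*$ is envied by nobody. This takes polynomial time and preserves $a$-EFX. Run the algorithm on the resulting plan $A$. Then $v_i(B_i)\ge v_i(A_i)-E$ and $v_i(B_{k^*})\le v_i(A_i)+E$. For $j\ne k^*$ and $g\in B_j$, choose $s\in A_j$ with $\|g-s\|\le E$. Then $v_i(B_j\setminus\{g\})\le v_i(A_j\setminus\{s\})+2E$, and the claim follows.

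(ii) Carrying a partition across an optimal matching shows that $\MMS_i(P)\ge\MMS_i(M)-\Delta$.
\end{proof}

One may take $a=1$ in (i) when $n\le3$, and $a=\varphi-1$ for every $n$~\cite{PR20,CGM24,AMN20}. When $\mu>0$, Lemma~\ref{lem:mult} gives the multiplicative factor $a-O(\Phi(\bD)/\mu)$.

\subsection{Identical valuations}

In this subsection goods and slots are numbers, and we write $v$ for the common valuation.

\begin{theorem}\label{thm:identical}
Consider $n\ge2$ agents with additive, identical, normalized valuations, and suppose that a bound $W>0$ with $\Delta\le W$ is given. Algorithm~\ref{alg:identical} runs in polynomial time and returns an allocation with EFX-envy $O(W)$. If $\mu>0$, this allocation is $(1-O(W/\mu))$-EFX.
\end{theorem}

We start with the plan. Fix a sorted order of the slots, and call a set of consecutive slots a \emph{block}. The intervals $[jW,(j+1)W)$, for integers $j\ge0$, are called \emph{cells}.

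\begin{lemma}\label{lem:plan}
One can compute in polynomial time an allocation $A$ of $P$ with the following properties. The slots of each agent in each cell form a block, possibly empty. Moreover, $v(A_k\setminus\{s\})\le\min_jv(A_j)+W$ for all $k$ and all $s\in A_k$.
\end{lemma}

\begin{proof}
We allocate the nonempty cells in decreasing order of value, and maintain the stated inequality. Within a cell we use a two-sided scan, as in equitable division of a path~\cite{MSVV21}. An agent's \emph{load} is the value of her bundle, including earlier cells.

Number the slots of the current cell $1,\dots,N$. Consider all ways to cut them into $n$ possibly empty blocks for agents $1,\dots,n$, in this order. Let $\lambda$ be the largest achievable minimum load, which dynamic programming finds. Put $y_n=N$. For $k=n,\dots,1$, let $y_{k-1}\le y_k$ be the largest index such that the block $(y_{k-1},y_k]$ gives agent $k$ load at least $\lambda$. These indices exist, since by induction each is at least the corresponding cut of an optimal solution.

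Now put $x_0=0$ and process $k=1,2,\dots$, maintaining $x_{k-1}\le y_{k-1}$. The block $(x_{k-1},y_k]$ would give agent $k$ load at least $\lambda$. If it gives exactly $\lambda$, assign it to her, assign $(y_{j-1},y_j]$ to each $j>k$, and stop. Otherwise assign her the shortest block $(x_{k-1},x_k]$, possibly empty, that gives her load greater than $\lambda$. Then $x_k\le y_k$. The scan must stop, or all $n$ loads would exceed $\lambda$.

The new minimum load is $\lambda$. Each nonempty block contains a slot whose removal leaves load at most $\lambda$. Every other slot of that bundle is worth at least this slot minus $W$. So the inequality holds for the bundles that grew. It persists for the others because the minimum load has not decreased.
\end{proof}

We add an unlimited supply of slots of value $0$ to a least valuable planned bundle. They form one extra block, and the inequality of Lemma~\ref{lem:plan} still holds. For the analysis we take $T+1$ such slots. After the last true good we feed the algorithm fictitious goods of value $0$ until all slots are used. This changes neither $\Delta$ nor the value of any bundle.

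Each good is matched permanently to a free slot. Its \emph{edge} is the closed interval between the two values. Call a real number \emph{generic} if it is not the value of any good or slot. For generic $x$, define the current \emph{flow}
\[
e(x)=\#\{\text{matched pairs }(g,s): g<x<s\}-\#\{\text{matched pairs }(g,s): s<x<g\}.
\]
A \emph{gap} is a maximal open interval that contains no free slot. The \emph{depth} of a point is its distance to the nearest free slot. The depth of a good is measured just before it is matched. Let $\rho(t)=2$ for $t\ge0$, and $\rho(t)=-1$ for $t<0$. For a gap $(\sigma,\tau)$ and $x\in[\sigma,\tau]$, set
\[
\Lc(x)=\int_\sigma^x\rho(-e(t))\,dt,\qquad \Rc(x)=\int_x^\tau\rho(e(t))\,dt .
\]
The cost towards an infinite end is $+\infty$.

\begin{algorithm}[ht]
\caption{Identical valuations, given a bound $W$ on the error}\label{alg:identical}
\begin{algorithmic}[1]
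\STATE Compute the plan $A$ of Lemma~\ref{lem:plan}, and add the slots of value $0$.
\FOR{each arriving good $g$}
\IF{some free slot has value $g$}
\STATE Match $g$ to such a slot.
\ELSE
\STATE Let $(\sigma,\tau)$ be the gap containing $g$.
\STATE Match $g$ to a free slot at $\tau$ if $\Rc(g)\le\Lc(g)$, and at $\sigma$ otherwise.
\ENDIF
\STATE Allocate $g$ to the owner of its slot.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $e^*(x)$ be the final flow. It equals the number of goods below $x$ minus the number of slots below $x$, whichever matching is used. The sorted matching is optimal on the line, so $\int|e^*|=\Delta\le W$.

At any time, let $h=e^*-e$. Then $h(x)$ is the number of goods below $x$ that are still to be matched, minus the number of free slots below $x$. So $h$ is nondecreasing on each gap, and it rises by one at each future good there. We write $|X|$ for the length of a set $X$ of reals.

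\begin{lemma}\label{lem:gap}
At any time, let $x$ be a generic point of a gap $(\sigma,\tau)$.
\begin{enumerate}
\item[(i)] If $h(x)>0$, then $e^*\ge h(x)$ on at least a third of $[x,\tau]$, and $\tau-x\le3W$.
\item[(ii)] If $h(x)<0$, then $e^*\le h(x)$ on at least a third of $[\sigma,x]$, and $x-\sigma\le3W$.
\end{enumerate}
Moreover, every good has depth at most $3W$, and every edge has length at most $9W$.
\end{lemma}

\begin{proof}
We claim that $\Lc$ and $\Rc$ are always nonnegative. This holds at the start. Suppose that $g$ is matched to the right; the other case is symmetric. Then $\Rc$ does not decrease, and $\Lc$ is unchanged on $[\sigma,g]$. For every integer $t$ we have $\rho(t)+\rho(-t-1)=1$. So for $x\in[g,\tau]$ the new value of $\Lc(x)$ is, in terms of the old quantities,
\[
\Lc(g)+\int_g^x\rho(-e-1)\ \ge\ \Rc(g)+\int_g^x\rho(-e-1)\ =\ \Rc(x)+(x-g)\ \ge\ 0 .
\]
When two gaps merge, each cost in the new gap is a sum of costs from the old gaps. This proves the claim.

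If $h(x)>0$, then $h\ge h(x)$ on $[x,\tau)$. In particular $\tau$ is finite, as $h$ vanishes far to the right. Since $\Rc(x)\ge0$, we have $e\ge0$ on at least a third of $[x,\tau]$, and there $e^*\ge h(x)$. As $|\{e^*\ne0\}|\le W$, part (i) follows. Part (ii) is symmetric.

In each gap, $\{h\ne0\}$ consists of an initial and a final segment. By (i) and (ii), $|\{h\ne0\}|\le3W$, and so $|\{e\ne0\}|\le4W$. When a good $g$ arrives in a gap, $h$ rises at $g$. Hence $h$ is positive just to its right or negative just to its left. So the depth of $g$ is at most $3W$, and the chosen direction costs at most $6W$. An edge of length $d$ costs at least $2d-3\cdot4W$, which gives $d\le9W$.
\end{proof}

The total length of all edges can exceed $\Delta$ by an unbounded factor. The next lemma shows that this cannot happen for the edges over any one point.

\begin{lemma}\label{lem:cross}
For every real $\theta$, the edges containing $\theta$ have total length $O\big(\int_{\theta-20W}^{\theta+20W}|e^*|\big)$.
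\end{lemma}

\begin{proof}
An edge of positive length that contains $\theta$ also contains the points just to its left or just to its right. So it suffices to treat generic $\theta$, with the window $J=[\theta-19W,\theta+19W]$.

For $0<r\le3W$, let $Q(r)$ be the largest integer $q\ge0$ with $|\{x\in J:|e^*(x)|\ge q\}|\ge r/3$. If $r$ runs over a geometric progression with a fixed ratio, then
\begin{equation}\label{eq:layer}
\sum_r r\,Q(r)=\sum_{q\ge1}\ \sum_{r:\,Q(r)\ge q}r=O\Big(\sum_{q\ge1}|\{x\in J:|e^*(x)|\ge q\}|\Big)=O\Big(\int_J|e^*|\Big).
\end{equation}
By Lemma~\ref{lem:gap}, at any time,
\begin{equation}\label{eq:deep}
|h(x)|\le Q(r)\quad\text{for every generic $x$ of depth at least $r$ with $|x-\theta|\le16W$.}
\end{equation}

\emph{Counting deep goods.} Let $I\subseteq[\theta-12W,\theta+12W]$ be an interval of length at most $r/2$. Consider the goods of depth at least $r$ in $I$, and the moment at which the first of them, $g$, arrives. Choose generic points $x^-<g<x^+$ whose distances from $g$ lie strictly between $r/2$ and $3r/4$. They are in the gap of $g$ and have depth at least $r/4$. All the goods under consideration lie between them and are still unmatched. By~\eqref{eq:deep}, their number is at most $h(x^+)-h(x^-)\le2Q(r/4)$. It follows that
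\begin{equation}\label{eq:count}
\text{$O(Q(r/4))$ goods of depth at least $r$ lie within $\min\{62r,12W\}$ of $\theta$.}
\end{equation}

\emph{Short edges.} Call an edge \emph{short} if its length is at most $31$ times the depth of its good. Group the short edges containing $\theta$ by this depth, using the ranges $[r,2r)$ with $r$ a power of $2$. By~\eqref{eq:count}, one group has total length $O(r\,Q(r/4))$. By~\eqref{eq:layer}, all groups together have length $O(\int_J|e^*|)$.

\emph{Other edges.} Let $G$ be the current gap containing $\theta$, which only grows over time. An edge that contains $\theta$ and is not short goes to the farther end of $G$. At that time $|G|\le10W$, by Lemma~\ref{lem:gap}. Let $r\le W/3$ be a power of $31/30$, and let \emph{phase $r$} be the period in which $30r\le|G|<31r$.

Let $Z$ be the set of points of $G$ that have depth at least $r$ at the start of the phase. Then $28r\le|Z|<29r$, and $|G\setminus Z|\le3r$ throughout the phase. A good arriving in $G$ during the phase is \emph{deep} if its depth is at least $r$. It is a \emph{jump} if its depth is less than $r$ and it goes to the farther end. Every edge that we still have to count comes from a jump. The edge of a jump covers $Z$. No good other than a deep good or a jump changes $e$ on $Z$.

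Let $m$ be the median of $e$ on $Z$, that is, the least integer with $|\{x\in Z:e(x)\le m\}|\ge|Z|/2$. At the start of the phase, $|h|\le Q(r)$ on $Z$ by~\eqref{eq:deep}. Also $|e^*|\le Q(r)$ on $Z$, outside a set of length less than $r/3$. So $|m|\le2Q(r)$ initially. A deep good changes $m$ by at most $1$.

Suppose that $g$ jumps to the right end $\tau$. Then $\tau-g\ge29r$, and
\[
2(\tau-g)-3\,|\{x\in[g,\tau]:e(x)<0\}|=\Rc(g)\le\Lc(g)\le2r .
\]
So $e<0$ on a subset of $Z$ of length at least $56r/3-3r>|Z|/2$. Hence $m\le-1$ before the jump, and the jump raises $m$ by exactly $1$. Symmetrically, a jump to the left starts with $m\ge1$ and lowers $m$ by $1$. Thus every jump decreases $|m|$.

The number of jumps in the phase is therefore at most $2Q(r)$ plus the number of deep goods. By~\eqref{eq:count} this is $O(Q(r/4))$. Each jump has length at most $31r$, so~\eqref{eq:layer} bounds the sum over all phases.
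\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identical}]
Consider a nonempty block of the plan, with least value $x_1$ and greatest value $x_2$. We compare $\sum(s-g)$, taken over the matched pairs with $s$ in the block, with $\int_{x_1}^{x_2}e^*$. The integral is the sum, over all edges, of the signed length of their part inside $[x_1,x_2]$.

An edge containing neither $x_1$ nor $x_2$ contributes equally to both quantities. Indeed, either it lies strictly between them and its slot is in the block, or it misses $[x_1,x_2]$ and its slot is not. For any other edge, the two contributions differ by at most its length. So Lemma~\ref{lem:cross} gives
\[
\Big|\sum(s-g)\Big|=O\Big(\int_{x_1-20W}^{x_2+20W}|e^*|\Big).
\]
An agent has at most one block per cell, apart from the extra slots of value $0$. Every real number therefore lies in $O(1)$ of her integration ranges. Summing over her blocks, $|v(B_k)-v(A_k)|=O(\Delta)$ for every $k$.

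Finally, let $g\in B_j$ be matched to $s\in A_j$. By Lemma~\ref{lem:gap}, $|g-s|\le9W$. By Lemma~\ref{lem:plan}, for every agent $i$,
\[
v(B_j\setminus\{g\})\le v(A_j\setminus\{s\})+O(W)\le v(A_i)+O(W)\le v(B_i)+O(W).
\]
The multiplicative bound follows from Lemma~\ref{lem:mult}. The flow is a step function with $O(T)$ steps, so each decision takes polynomial time.
\end{proof}

\section{Conclusions and open problems}

For additive, normalized valuations, an unordered forecast suffices to carry offline fairness guarantees over to irrevocable online allocation. The loss is nearly linear in the matching error and does not depend on the number of goods. For identical valuations and a known error bound, the EFX-envy is linear in that bound, which is the best rate possible even with the order given.

We do not know whether the factor $2^{O(\sqrt{\log(2n/\bD)})}$ in Theorem~\ref{thm:general} is needed. Can it be made polylogarithmic, or a constant for each fixed $n$? Also, when different agents misjudge different goods, $\Delta$ can exceed each agent's own total variation error by a factor of order $n$. It is open whether the loss can be bounded by the largest individual error without this factor. Lastly, it would be interesting to obtain the linear loss of Theorem~\ref{thm:identical} for an arbitrary plan, and hence for exact maximin shares under identical valuations.

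\end{document}
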